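\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{alg}{Algorithm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\Ha}{\mathcal{H}_\alpha}
\newcommand{\Exc}{\mathcal{E}_\alpha}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}

\title{Minimax Rates in Neyman-Pearson Classification\\ for Arbitrary Classes of Randomized Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

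\begin{document}
\maketitle

\begin{abstract}
We study Neyman-Pearson classification with a known, possibly composite, null and an arbitrary class of randomized tests. This setting contains every learning problem with a bounded loss. For every class and every sample size $n$, we characterize the minimax excess risk over all alternatives up to universal constants. It is a sum of two terms. The first is the \emph{optimism}, the amount by which the best empirical power overestimates the best true power. The second is the cost of merely guessing a good test, and is $O(d\log n/n)$ for classes of dimension $d$. Uniform convergence is not required. As an application, the rate for monotone tests of two markers is $n^{-1/2}\log^{3/4}n$. The second term cannot be dropped: for some convex nulls the best power is easy to estimate, yet no test that approaches it can be learned.
\end{abstract}

\section{Introduction}
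In \emph{Neyman-Pearson classification}, a learner receives examples of a rare condition, such as a disease or an intrusion, and must detect as many future cases as it can while keeping the false alarm rate below a level $\alpha$. The normal population is often well understood, while little is known about the rare one. We ask how fast such a detector can be learned when nothing is assumed about the rare population.

Formally, let $\Hyp$ be a class of tests $h:\X\to[0,1]$, where $h(x)$ is the probability of raising an alarm at $x$. Let $\Ha$ consist of those tests whose false alarm rate is at most $\alpha$ under every member of a known family of null distributions. Given $n$ independent draws from an unknown alternative $\mu_1$, the learner returns some $\hat h\in\Ha$. It is judged by its excess risk
\[
\Exc(\hat h)\doteq R_{\mu_1}(\hat h)-R^*(\mu_1),\qquad\text{where}\quad R_{\mu_1}(h)\doteq\int(1-h)\,d\mu_1,\quad R^*(\mu_1)\doteq\inf_{h\in\Ha}R_{\mu_1}(h).
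\]

\citet{kk} studied the minimax rate $M_n\doteq\inf_{\hat h}\sup_{\mu_1}\E\Exc(\hat h)$ for a single null, $\alpha<1/2$, and a class of $\{0,1\}$-valued tests of VC dimension $d$. Up to logarithms, they found a dichotomy. If the class \emph{separates three points}, then some null forces the rate $\sqrt{d/n}$. Otherwise the rate is $d/n$ or $0$. Thus the speed of uniform convergence, which settles distribution-free rates in ordinary classification, does not settle them here.

Our aim is to identify the quantity that does, for each given class and null. The main part of the answer is the \emph{optimism}
\[
B_n\doteq\sup_{\mu_1}\big\{R^*(\mu_1)-\E R^*(\hat\mu_1)\big\},
\]
where $\hat\mu_1$ is the empirical distribution of the sample. Its definition involves only optimal values. Our results are the following.

\begin{itemize}
\item For every class, null, level and sample size, $M_n\asymp B_n+G_n$ with universal constants (Theorem~\ref{thm:main}). Here $G_n$ is the rate of an easier task, in which the learner may submit a long list of tests and is charged only for the best one, plus $1/n$ times the logarithm of the length of the list. The formula remains true if $G_n$ is replaced by the rate of a learner that is shown noisy decisions of the test it competes with. For classes of dimension $d$, in the VC or the convex sense, $M_n$ and $B_n$ agree up to constants and an additive $d\log n/n$.

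\item The formula is sharp enough to find logarithmic factors, even when uniform convergence fails. For monotone tests on $[0,1]^d$ and a uniform null, the rate is $n^{-1/2}\log^{3/4}n$ if $d=2$, and $n^{-1/d}$ if $d\ge3$ (Theorem~\ref{thm:mono}).

\item Small optimism alone does not suffice. There is a convex null on a countable space for which the power of the most powerful test can be estimated at rate $\sqrt{\log n/n}$, while $M_n\ge1/2$ for all $n$ (Theorem~\ref{thm:sep}).
\end{itemize}

Any family of $[0,1]$-valued functions can serve as $\Ha$, as one sees by taking $\alpha=1$. Theorem~\ref{thm:main} therefore applies to proper learning in the general setting of \citet{vapnik}, that is, to all stochastic optimization with bounded losses. Our learners are randomized and need not be efficient, and our bounds are in expectation. We leave open a matching characterization for an unknown null with slack in the level.

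\subsection*{Further Background and Related Work}
The classical guarantees for Neyman-Pearson classification rest on uniform convergence \citep{cannon,scott,rigollet}. In general learning problems, faster rates follow from Bernstein-type conditions and local complexities \citep{koltchinskii,vanerven}. These upper bounds are known to be tight for particular families of problems, whereas we seek a formula that is tight for each problem.

The closest general result is that of \citet{ssss}, who characterize learnability by the existence of a stable, asymptotic empirical risk minimizer. Their equivalence loses a power in the rate. In our notation, their main converse lemma gives $B_n\le 2M_k+O(n^{-1/2}+k^2/n)$ for $2\le k\le n/2$, so a learning rate of $n^{-1/2}$ yields only $B_n=O(n^{-1/5})$. We prove $B_n=O(M_n)$, together with a converse. In stochastic programming, the optimism is known as the bias of sample average approximation \citep{mak}; see \citet{yang} for local minimax risk in linear problems. For $\{0,1\}$-valued tests, our problem is the EMX problem of \citet{bendavid}. They observed fast rates for families directed by inclusion, and showed that the learnability of one such family is independent of ZFC. That family has zero optimism.

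Running a supervised learner on guessed labels is the idea behind the reduction of \citet{hopkins}. They try all labelings and select by validation, which costs a power of the accuracy. We show that the optimism pays for both the guessing and the selection. A two-term formula of a similar spirit, up to logarithms and for improper multiclass learning, is due to \citet{cohen}.

We also borrow several tools. The quantity $G_n$ is an index of resolvability \citep{barron} with a data-dependent prior. The selection step uses exponential weights \citep{catoni}, and the quantity we control there is the mixability gap \citep{derooij}. Labels are guessed from a tilted form of the distribution of \citet{shtarkov}. Bounds on its normalizer by Rademacher or Gaussian averages appear in \citet{cbl,gm,mourtada}. The prior in our lower bound is a Poisson version of the Bayesian bootstrap \citep{rubin}. Theorem~\ref{thm:sep} uses complexes constructed by \citet{js03,js06}, which \citet{brukhim} brought into learning theory.

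\section{Setup and Definitions}
Let $(\X,\Sigma)$ be a measurable space, $\Hyp$ a class of measurable functions $\X\to[0,1]$, and $\mathcal P_0$ a known set of probability distributions. For a finite measure $w$, write $|w|\doteq w(\X)$ and $w(h)\doteq\int h\,dw$.

\medskip\noindent{\bf Risks.} For $0<\alpha\le1$, let $\Ha\doteq\{h\in\Hyp:\mu_0(h)\le\alpha\text{ for all }\mu_0\in\mathcal P_0\}$. We extend the risks to finite measures by
\[
R_w(h)\doteq w(1-h),\qquad R^*(w)\doteq\inf_{h\in\Ha}R_w(h).
\]
The function $R^*$ is concave and positively homogeneous. From now on we write $\mu$ for the alternative, $S=(X_1,\dots,X_n)\sim\mu^n$ for the sample, and $\hat\mu_n$ for its empirical distribution. The \emph{power} of $h$ is $\mu(h)$, so the best power is $1-R^*(\mu)$.

\begin{assumption}
The class $\Ha$ is non-empty and singletons are measurable. Infima, suprema and selections over $\Ha$ can be taken measurably. This last requirement holds if $\X$ or $\Ha$ is countable, or under the usual image admissible Suslin condition \citep{dudley}.
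\end{assumption}

\begin{definition}
An {\bf exact $\alpha$-learner}, or simply a learner, maps $S$ and an independent random seed to some $\hat h\in\Ha$, with $\hat h(x)$ jointly measurable in $S$, the seed and $x$. We write $\pi_S$ for the law of $\hat h$ given $S$. The {\bf minimax rate} is $M_n\doteq\inf_{\hat h}\sup_\mu\E\Exc(\hat h)$, where $\mu$ ranges over all probability distributions.
\end{definition}

\noindent{\bf Further notation.} We write $\Pi_w$ for a Poisson process with intensity $w$, viewed as a random counting measure. The symbols $\asymp$ and $\lesssim$ hide only constant factors, which are universal unless stated otherwise.

\section{Main Results}
We begin with the quantities that appear in the rate.

\begin{definition}
The {\bf optimism} at $\mu$ is $B_n(\mu)\doteq R^*(\mu)-\E R^*(\hat\mu_n)$. We set $B_n\doteq\sup_\mu B_n(\mu)$.
\end{definition}

The other term has two equivalent descriptions. In the first, the learner only needs to produce a good test with exponentially small probability.

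\begin{definition}
For a distribution $\pi$ on $\Ha$, let
\begin{equation}\label{eq:gamma}
\gamma_\mu(\pi)\doteq-\frac1n\log\int e^{-n\Exc(h)}\,\pi(dh)=\min_\rho\Big\{\int\Exc\,d\rho+\frac{\KL(\rho\|\pi)}{n}\Big\},
\end{equation}
where the equality is the Gibbs variational formula. The {\bf guessing rate} is $G_n\doteq\inf\sup_\mu\E\gamma_\mu(\pi_S)$, with the infimum taken over learners.
\end{definition}

If $\pi$ is uniform on a list of $N$ tests, then $\gamma_\mu(\pi)$ is at most the smallest excess risk in the list plus $(\log N)/n$. This makes $G_n$ easy to bound.

\begin{proposition}\label{prop:list}
Let $d\ge1$. We have $G_n\lesssim d\log(2n)/n$ in each of the following cases.
\begin{itemize}
\item[\rm(a)] The subgraphs $\{(x,t):t\le h(x)\}$, $h\in\Ha$, have VC dimension at most $d$.
\item[\rm(b)] $\Ha=\{h_\theta:\theta\in\Theta\}$ for a compact convex $\Theta\subset\R^d$, and $\theta\mapsto h_\theta(x)$ is quasi-concave and upper semicontinuous for each $x$.
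\end{itemize}
\end{proposition}

In the second description, a teacher applies a test $h$ to each sample point and reports the decision, flipped with probability $1/4$.

\begin{definition}
Let $\tau(a)\doteq\frac14+\frac a2$. Given $\mu$ and $h\in\Ha$, let $(X_i,Y_i)_{i\le n}$ be i.i.d.\ with $X_i\sim\mu$ and $Y_i\mid X_i\sim\mathrm{Bernoulli}(\tau(h(X_i)))$. The {\bf teacher rate} is
\[
T_n\doteq\inf_{\hat h}\ \sup_{\mu,\;h\in\Ha}\E\big[R_\mu(\hat h)-R_\mu(h)\big],
\]
where $\hat h\in\Ha$ may now depend on the labels as well.
\end{definition}

\subsection{Arbitrary Classes, Exact Level $\alpha$}

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, for every $\Hyp$, $\mathcal P_0$, $\alpha$ and $n\ge1$,
\[
c\,\big(B_n+\max\{G_n,T_n\}\big)\ \le\ M_n\ \le\ C\,\big(B_n+\min\{G_n,T_n\}\big).
\]
In particular, $M_n\asymp B_n+G_n\asymp B_n+T_n$.
\end{theorem}

\begin{corollary}\label{cor:dim}
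In either case of Proposition~\ref{prop:list}, for every null and level,
\[
B_n\ \lesssim\ M_n\ \lesssim\ B_n+\frac{d\log(2n)}{n}.
\]
Hence, for a fixed problem and $0<a<1$, the rate $O(n^{-a})$ is attainable if and only if $B_n=O(n^{-a})$.
\end{corollary}

The theorem can be understood as follows. Large optimism means that a perturbation of $\mu$ as small as the sampling noise makes some other test noticeably better. Nature can apply such a perturbation, and the learner cannot detect enough of it to benefit. In the other direction, choosing among $N$ tests usually costs $\sqrt{(\log N)/n}$, because many nearly optimal tests may compete. But any such competition shows up in the optimism. Once $B_n$ has been paid, the choice costs only $(\log N)/n$.

The first example shows where the dichotomy of \citet{kk} comes from. The second shows that randomized tests fill the gap between its two rates.

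\begin{example}
Let $\Ha$ be a countable family of sets that is totally ordered by inclusion, with union $V$. Then $R^*(w)=w(\X\setminus V)$ is linear. So $B_n=0$, and only the guessing term remains. Suppose instead that $\Ha$ is a family of sets in which $x_1$ and $x_2$ are each covered, but never by the same set. For $\mu$ uniform on $\{x_1,x_2\}$, we get $B_n(\mu)=\E|\hat\mu_n(\{x_1\})-\frac12|\asymp n^{-1/2}$.
\end{example}

\begin{example}
Let $\X=\{x_+,x_-\}$ with the uniform null, and fix $\alpha\le1/2$ and $q>2$. Consider the tests $h_t(x_\pm)=\alpha+2\alpha(\pm t-|t|^q)$, $|t|\le1/4$. The best power is $\alpha+2\alpha\varphi(\mu(\{x_+\})-\mu(\{x_-\}))$, where $\varphi(z)=\max_{|t|\le1/4}(tz-|t|^q)$. Put $p=q/(q-1)$. Then $\varphi(z)\asymp|z|^p$ on $[-1,1]$, and $\varphi'$ is H\"older of order $p-1$. Thus $B_n\asymp n^{-p/2}$, and Corollary~\ref{cor:dim} gives $M_n\asymp n^{-p/2}$, with constants depending on $\alpha$ and $q$. Every exponent in $(1/2,1)$ arises in this way.
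\end{example}

\subsection{Monotone Tests}
Suppose that $d$ markers are independent under the null, and that larger readings should never make an alarm less likely. Uniform convergence fails for this class. Indeed, let $\mu$ be atomless and supported on an antichain inside an upper set of volume $\alpha$. The upper set generated by the sample then has empirical power $1$ and true power $0$. Theorem~\ref{thm:main} still gives the exact rate.

\begin{theorem}\label{thm:mono}
Let $\X=[0,1]^d$, let the null $\mu_0$ be uniform, and let $0<\alpha<1$. Let $\Hyp$ consist of all upper semicontinuous tests that are nondecreasing in each coordinate. For $n\ge2$, with constants depending only on $\alpha$ and $d$,
\[
M_n\asymp\frac{\log^{3/4}n}{\sqrt n}\quad\text{if }d=2,\qquad\qquad M_n\asymp n^{-1/d}\quad\text{if }d\ge3 .
\]
\end{theorem}

\subsection{Composite Null, No Hypothesis Class}
In Theorem~\ref{thm:mono} the optimism alone determines the rate. One might hope that vanishing optimism at least guarantees learnability. It does not, even on a countable space and with all valid tests allowed.

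\begin{theorem}\label{thm:sep}
Let $0<\alpha\le1/2$. There are a countable $\X$ and a convex set $\mathcal P_0$ such that the following holds when $\Hyp$ is the class of all tests.
\begin{itemize}
\item[\rm(i)] For every $n$, $\ B_n\le\sup_\mu\E|R^*(\hat\mu_n)-R^*(\mu)|\lesssim\sqrt{\log(2n)/n}$.
\item[\rm(ii)] For every $n$, $\ M_n\ge1/2$, even if $\mu$ is restricted to alternatives with best power $1$.
\end{itemize}
\end{theorem}

At $\alpha=1/2$, a sample of bounded size thus reveals that a nearly perfect test exists. Yet no sample size allows a learner to beat a coin flip in the worst case.

\section{Overview of Analysis}
Sections~\ref{sec:up} and~\ref{sec:low} state the supporting lemmas, whose proofs are in the appendix. The theorems are proved in Sections~\ref{sec:p1}--\ref{sec:p3}. We first record how the optimism depends on the sample size.

\begin{lemma}\label{lem:reg}
For every $\mu$ and all positive integers $k\le n$ and $m$:
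\begin{itemize}
\item[\rm(a)] $0\le B_n(\mu)\le B_k(\mu)$;
\item[\rm(b)] $kB_k\le12\,nB_n$;
\item[\rm(c)] $mR^*(\mu)-\E R^*(\Pi_{m\mu})\ge\frac m2B_{2m}(\mu)$.
\end{itemize}
\end{lemma}

Set $B_0\doteq0$. By part (b), every random set $A\subset\{1,\dots,n\}$ that is independent of $S$ satisfies
\begin{equation}\label{eq:sub}
\E R^*\Big(\sum_{i\in A}\delta_{X_i}\Big)=\E|A|\cdot R^*(\mu)-\E\big[|A|\,B_{|A|}(\mu)\big]\ \ge\ \E|A|\cdot R^*(\mu)-12\,nB_n .
\end{equation}

\subsection{Supporting Upper-Bounds}\label{sec:up}
The first algorithm turns a guess into a learner. It runs exponential weights at a constant learning rate, on a randomly reweighted sample.

\begin{alg}\label{alg:select}
The input is a distribution $\pi$ on $\Ha$ and points $X_1,\dots,X_{n-1}$. Draw $s$ uniformly from $[0,1]$. Given $s$, draw independent weights
\[
W_i=\tfrac14\ \text{ with probability }s,\qquad W_i=\tfrac12\ \text{ with probability }\tfrac{1-s}3,\qquad W_i=0\ \text{ otherwise.}
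\]
Let $w=\sum_{i<n}W_i\delta_{X_i}$. Draw $\hat h$ from the distribution proportional to $e^{-R_w(h)}\pi(dh)$.
\end{alg}

As $s$ grows, the total weight increases while its variance decreases. The fall in variance offsets the usual penalty for a large learning rate, and is paid for by the optimism. The resulting bound adapts to each $\mu$ without tuning.

\begin{lemma}[Selection]\label{lem:select}
Let $J\sim\mathrm{Binomial}(n,1/3)$. For every $\pi$ and $\mu$, Algorithm~\ref{alg:select} satisfies
\[
\E\Exc(\hat h)\ \le\ 12\,\gamma_\mu(\pi)+\frac6n\E\big[J\,B_J(\mu)\big]\ \le\ 12\,\gamma_\mu(\pi)+72\,B_n .
\]
\end{lemma}

The second algorithm guesses the teacher's labels. Given $S$, let $p_h$ denote the law of $(Y_1,\dots,Y_n)$ when the teacher uses $h$.

\begin{alg}\label{alg:guess}
The input is $S$ and a learner $\mathcal A$ for labeled samples. Draw $y\in\{0,1\}^n$ from
\[
q_S(y)\doteq\frac1{Z_S}\,\sup_{h\in\Ha}\ p_h(y)\exp\Big(-2\sum_{i\le n}\big(1-h(X_i)\big)\Big),
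\]
where $Z_S$ is the normalizing constant. Return $\mathcal A(S,y)$.
\end{alg}

\begin{lemma}[Guessing the labels]\label{lem:guess}
For every $\mu$ and $h\in\Ha$, we have $\E\KL(p_h\|q_S)\le2n\,\Exc(h)+48\,nB_n$. Consequently, $G_n\le T_n+48B_n$.
\end{lemma}

Guessing and selecting use separate samples. The next lemma removes the resulting factor of two in the sample size.

\begin{lemma}[Halving the sample]\label{lem:half}
We have $M_n\le e^2(M_{2n}+12B_n)$.
\end{lemma}

\subsection{Supporting Lower-Bounds}\label{sec:low}
Fix $\mu$ and an integer $m\ge1$, and put $\eta=1/30$. Let
\[
\Xi\doteq\sum_{i\le K}E_i\,\delta_{x_i},
\]
where $K\sim\mathrm{Poisson}(m)$, $x_i\sim\mu$, the $E_i$ are standard exponential, and all are independent. The hard alternative is $\Xi/|\Xi|$. Given these variables, let atom $i$ be observed $N_i\sim\mathrm{Poisson}(\eta E_i)$ times, independently over $i$. Let $\mathcal D$ be the multiset $\{(x_i,N_i):N_i\ge1\}$, and let $\bar\Xi\doteq\E[\Xi\mid\mathcal D]$.

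A learner who knew $\Xi$ would gain $mR^*(\mu)-\E R^*(\Xi)$ over one who knew only $\mu$. The next lemma says that the observations recover at most half of this gain. Its proof uses the fact that the posterior weights have lighter tails than the prior weights.

\begin{lemma}[Bayes risk]\label{lem:bayes}
We have $\E R^*(\bar\Xi)-\E R^*(\Xi)\ \ge\ \frac12\big(mR^*(\mu)-\E R^*(\Xi)\big)\ \ge\ \frac m4B_{2m}(\mu)$.
\end{lemma}

Passing to a fixed sample size gives the following bound.

\begin{lemma}[Optimism is a lower bound]\label{lem:lower}
We have $M_n\ge B_n/(2\cdot10^5)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}: Arbitrary Classes}\label{sec:p1}
$\bullet$ \emph{Upper bound.} Given $2n$ points, apply any learner to the first $n$ to obtain $\pi_S$. Run Algorithm~\ref{alg:select} with $\pi=\pi_S$ on $n-1$ of the others. Applying Lemma~\ref{lem:select} conditionally on $S$ gives $M_{2n}\le12G_n+72B_n$. By Lemmas~\ref{lem:half} and~\ref{lem:guess},
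\[
M_n\le e^2(12G_n+84B_n)\le e^2(12T_n+660B_n).
\]
$\bullet$ \emph{Lower bound.} Taking $\rho=\pi$ in \eqref{eq:gamma} shows that $G_n\le M_n$. A learner may ignore its labels, so $T_n\le M_n$. Lemma~\ref{lem:lower} gives $B_n\lesssim M_n$. \qed

\subsection{Proof of Theorem~\ref{thm:mono}: Monotone Tests}\label{sec:p2}
Let $D_n\doteq\E\sup_U(\hat\mu_n-\mu_0)(U)$, where the sample is drawn from $\mu_0$ and $U$ ranges over upper sets. The boundary of an upper set has volume zero, so we may take $U$ closed. We need the following known estimates.

\begin{lemma}\label{lem:disc}
For $n\ge2$, with constants depending on $d$, we have $D_n\asymp n^{-1/2}\log^{3/4}n$ if $d=2$, and $D_n\asymp n^{-1/d}$ if $d\ge3$.
\end{lemma}

It remains to show that $M_n\asymp D_n$. In this proof, constants may depend on $\alpha$ and $d$.

\medskip\noindent$\bullet$ \emph{Upper bound.} Divide the cube into $k^d$ equal cells, each closed on its lower faces. Let $\Ha^k$ consist of the tests in $\Ha$ that are constant on cells, and let $R^*_k$ be the corresponding optimal risk.

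Given $h\in\Ha$, let $h^+$ be its supremum on each cell. The supremum of $h$ on a cell is at most its infimum on the next cell in the direction $(1,\dots,1)$. There are at most $dk^{d-1}$ such diagonals, and telescoping along them gives $\mu_0(h^+)\le\mu_0(h)+d/k$. Hence $\frac{\alpha}{\alpha+d/k}h^+\in\Ha^k$, and
\begin{equation}\label{eq:grid}
0\le R^*_k(w)-R^*(w)\le\frac{d\,|w|}{\alpha k}\qquad\text{for every finite }w.
\end{equation}

\emph{The guessing rate.} The grid has at most $4^{k^{d-1}}$ upper sets, since each of its $k^{d-2}$ planar slices has $\binom{2k}{k}\le4^k$ of them. The set $\Ha^k$ is the convex hull of their indicators, intersected with a half-space. So each of its vertices is a convex combination of two indicators. Round both coefficients down to multiples of $1/k$. This gives a fixed list of at most $(k+1)^216^{k^{d-1}}$ tests in $\Ha$. By \eqref{eq:grid}, for every $\mu$ one of them has excess risk at most $d/(\alpha k)+2/k$. Taking $k=\lceil n^{1/d}\rceil$ gives $G_n\lesssim n^{-1/d}\lesssim D_n$.

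\emph{The optimism.} Fix $\mu$, and let $k$ be arbitrary. By linear programming duality, there is $\lambda\ge0$ such that
\[
1-R^*_k(\mu)=\lambda\alpha+\beta,\qquad\beta\doteq\max_U\,(\mu-\lambda\mu_0)(U)\ge0,
\]
where $U$ ranges over upper sets of the grid. In particular, $\lambda\le1/\alpha$. By the max-flow min-cut theorem, all of $\mu$ except mass $\beta$ can be moved to equal or higher cells, without exceeding the mass of $\lambda\mu_0$ in any cell.

Put $t=n\lambda$. By thinning and superposition, we can couple $\Pi_{n\mu}$ and $\Pi_{t\mu_0}$ so that all but $Q\sim\mathrm{Poisson}(n\beta)$ points of the first are matched to distinct points of the second, in equal or higher cells. Every $h\in\Ha^k$ then satisfies
\[
\Pi_{n\mu}(h)\le Q+\Pi_{t\mu_0}(h)\le Q+t\alpha+\sup_U\,(\Pi_{t\mu_0}-t\mu_0)(U).
\]
Take the supremum over $h$ and then expectations. With $N\sim\mathrm{Poisson}(t)$,
\[
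nR^*_k(\mu)-\E R^*_k(\Pi_{n\mu})\le\E\sup_U\,(\Pi_{t\mu_0}-t\mu_0)(U)\le\E[ND_N]+\sqrt t .
\]
The sequence $jD_j$ is subadditive, and it is nondecreasing by Jensen's inequality. Hence $jD_j\le(j+n)D_n$, and the right side is at most $(t+n)D_n+\sqrt t\lesssim nD_n$. Let $k\to\infty$, using \eqref{eq:grid}. Parts (b) and (c) of Lemma~\ref{lem:reg} then give $B_n\le24B_{2n}\lesssim D_n$. By Theorem~\ref{thm:main}, $M_n\lesssim D_n$.

\medskip\noindent$\bullet$ \emph{Lower bound.} Let $a=\min\{\alpha,1-\alpha\}$. For every closed upper set $U$, the test $\alpha+a(\ind_U-\mu_0(U))$ belongs to $\Ha$. The best power against $\mu=\mu_0$ is $\alpha$. Thus $B_n(\mu_0)\ge aD_n$, and Theorem~\ref{thm:main} gives $D_n\lesssim M_n$. \qed

\subsection{Proof of Theorem~\ref{thm:sep}: Composite Null}\label{sec:p3}
We use two facts about graphs with no induced $4$-cycle.
\begin{itemize}
\item[(F1)] For every $D\ge2$, there is such a finite graph $\Gamma_D$ in which all maximal cliques have $D$ vertices, and every clique with $D-1$ vertices lies in exactly two of them. These are the graphs of the flag-no-square pseudomanifolds of \citet{js03,js06}.
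\item[(F2)] Any such graph on $k$ vertices has at most $k^2$ maximal cliques \citep{farber}.
\end{itemize}
Let $\X$ be the vertex set of the disjoint union of the $\Gamma_D$. Let $\omega(\mu)\doteq\sup_\sigma\mu(\sigma)$, where $\sigma$ ranges over cliques. Define the convex null $\mathcal P_0\doteq\{\mu_0:\omega(\mu_0)\le\alpha\}$. We claim that
\begin{equation}\label{eq:clique}
1-R^*(\mu)=\max\{\alpha,\omega(\mu)\}.
\end{equation}
Indicators of cliques and the constant $\alpha$ belong to $\Ha$, which gives ``$\ge$''. For ``$\le$'', we may assume that $\mu$ is finitely supported, since both sides are continuous in total variation. The case $\omega(\mu)\le\alpha$ is immediate. Otherwise let $t=\alpha/\omega(\mu)$, and let $\nu$ be uniform on $\lceil1/\alpha\rceil$ vertices from distinct graphs $\Gamma_D$ that carry no $\mu$-mass. Then $t\mu+(1-t)\nu\in\mathcal P_0$. So $t\mu(h)\le\alpha$ for all $h\in\Ha$, which proves \eqref{eq:clique}.

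\medskip\noindent$\bullet$ \emph{Upper bound (i).} Fix $\mu$ and let $b_n\doteq\E\omega(\hat\mu_n)-\omega(\mu)\ge0$. Draw $2n$ points, and let $\mathcal C$ be the set of maximal cliques of the subgraph they induce. Some member of $\mathcal C$ attains $\omega(\hat\mu_n)$. Therefore
\[
b_n-b_{2n}\le\E\max_{\sigma\in\mathcal C}\,(\hat\mu_n-\hat\mu_{2n})(\sigma)=\E\max_{\sigma\in\mathcal C}\frac1{2n}\sum_{i\le n}\big(\ind_\sigma(X_i)-\ind_\sigma(X_{n+i})\big).
\]
Swapping $X_i$ with $X_{n+i}$ does not change $\mathcal C$, so we may insert independent random signs in the sum. By (F2) and the maximal inequality for sub-Gaussian variables, $b_n-b_{2n}\le\sqrt{\log(2n)/n}$.

Since $\X$ is countable, $\hat\mu_n\to\mu$ in total variation, and so $b_n\to0$. Summing over $n,2n,4n,\dots$ gives $b_n\lesssim\sqrt{\log(2n)/n}$. By bounded differences, the variance of $\omega(\hat\mu_n)$ is at most $1/n$. Now (i) follows from \eqref{eq:clique}.

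\medskip\noindent$\bullet$ \emph{Lower bound (ii).} Let $\sigma$ be a uniformly random maximal clique of $\Gamma_D$, and let $\mu$ be uniform on $\sigma$. Then $R^*(\mu)=0$. Let $X\sim\mu$ be a fresh point, and put $\sigma'=\sigma\setminus\{X\}$. The sample lies in $\sigma'$ with probability $(1-1/D)^n$.

Given this event, the sample and $\sigma'$, the point $X$ is equally likely to be either of the two vertices $x,x'$ that complete $\sigma'$ to a maximal clique. These vertices are not adjacent, since $\Gamma_D$ has no clique of size $D+1$. Applying \eqref{eq:clique} to the uniform distribution on $\{x,x'\}$ gives $h(x)+h(x')\le1$ for all $h\in\Ha$. Hence every learner has $\E[1-\hat h(X)]\ge\frac12(1-1/D)^n$. Let $D\to\infty$. \qed

\appendix
\section{Proofs}
\subsection{Supporting Results}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
{\bf Part (a).} Since $R^*$ is concave, $\E R^*(\hat\mu_n)\le R^*(\mu)$. Also, $\hat\mu_n$ is the average of the empirical distributions of its subsamples of size $k$. Concavity then gives $\E R^*(\hat\mu_k)\le\E R^*(\hat\mu_n)$, as in \citet{mak}.

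\medskip\noindent{\bf Part (b).} We compare one small sample with repeated resampling at size $n$. Let generation $1$ be $S$, and let generation $g+1$ consist of $n$ draws with replacement from generation $g$. Let $\mu^{(g)}$ be the empirical distribution of generation $g$. Applying the definition of $B_n$ at each step gives
\[
\E R^*(\mu^{(g)})\ge R^*(\mu)-gB_n .
\]
Write $\mu^{(g)}=\sum_ia_i\delta_{X_i}$, where $a_i$ is the fraction of generation $g$ that descends from index $i$. Let $A_g=\{i:a_i>0\}$ and $K_g=|A_g|$. The vector $(a_i)$ is exchangeable and independent of $S$, so $\E[\mu^{(g)}\mid S,A_g]=K_g^{-1}\sum_{i\in A_g}\delta_{X_i}$. By concavity, $\E R^*(\mu^{(g)})\le R^*(\mu)-\E B_{K_g}(\mu)$. Hence
\begin{equation}\label{eq:wf}
\E B_{K_g}(\mu)\le gB_n .
\end{equation}

The set $A_g$ is the image of a composition of $g-1$ independent uniform maps of $\{1,\dots,n\}$ to itself. One such map sends a set of size $j\le n$ to a set of expected size
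\[
n\big(1-(1-1/n)^j\big)\le j-\binom j2\frac1n+\binom j3\frac1{n^2}\le j-\frac{(j-1)^2}{3n}.
\]
So $z_g\doteq\E K_g-1$ satisfies $z_1\le n$ and $z_{g+1}\le z_g-z_g^2/(3n)$. This gives $1/z_{g+1}\ge1/z_g+1/(3n)$, and hence $z_g\le3n/(g+2)$. For $g=\lfloor6n/k\rfloor$, Markov's inequality gives $\Prob(K_g>k)\le z_g/k\le1/2$. By part (a) and \eqref{eq:wf}, $\frac12B_k(\mu)\le(6n/k)B_n$.

\medskip\noindent{\bf Part (c).} With $K\sim\mathrm{Poisson}(m)$, the left side equals $\E[KB_K(\mu)]=m\E B_{K+1}(\mu)$. By Markov's inequality, $K+1\le2m$ with probability at least $1/2$. Now apply part (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:list}]
In each case we build from $S$ a list whose length has logarithm $O(d\log(2n))$. We show that, for every fixed $h^*\in\Ha$, the expected smallest risk in the list is at most $R_\mu(h^*)+O(d\log(2n)/n)$. The uniform distribution on the list then gives the claim.

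\medskip\noindent{\bf Case (a).} List one test for each pattern $(\lfloor nh(X_i)\rfloor)_{i\le n}$, $h\in\Ha$. By Sauer's lemma applied to the $n^2$ points $(X_i,j/n)$, there are at most $(n^2+1)^d$ patterns. The listed test $h$ with the pattern of $h^*$ satisfies $h\ge h^*-1/n$ on $S$. The sets $\{h<h^*-1/n\}$, $h\in\Ha$, have VC dimension at most $d$. By the $\epsilon$-net theorem \citep{blumer}, the largest $\mu$-mass of such a set that is disjoint from $S$ has expectation $O(d\log(2n)/n)$.

\medskip\noindent{\bf Case (b).} Consider all feasible systems of at most $d$ constraints of the form $h_\theta(X_i)\ge j/n$, with $0\le j\le n$. For each, list the solution in $\Theta$ of least Euclidean norm. The list has length at most $(n^2+n+1)^d$.

We now argue as in \citet{calafiore}. The sets $C_i=\{\theta\in\Theta:h_\theta(X_i)\ge\lfloor nh^*(X_i)\rfloor/n\}$ are closed and convex, and have a common point. Let $\theta_n$ be the point of least norm in $C_1\cap\dots\cap C_n$. Apply Helly's theorem to these sets and the open ball $\{\|\theta\|<\|\theta_n\|\}$. It shows that $\theta_n$ is the point of least norm for some subsystem of at most $d$ constraints. So $\theta_n$ is listed. Applied to $n+1$ points, the same fact and exchangeability give $\Prob(\theta_n\notin C_{n+1})\le d/(n+1)$. Thus $\E R_\mu(h_{\theta_n})\le R_\mu(h^*)+(d+1)/n$.
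\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
{\bf Case $d=2$.} Take two independent uniform samples of size $n$. Match as many points of the first as possible to distinct points of the second that lie above and to the right. The expected number of unmatched points is of order $n^{1/2}\log^{3/4}n$ \citep{shor,rhee,leighton}. By Hall's theorem, the number of unmatched points of the first sample is $n\sup_U(\hat\mu_n-\hat\mu_n')(U)$. Its expectation is at least $nD_n$ by Jensen's inequality. It is at most $2nD_n$ because the complement of an upper set is a reflected upper set.

\medskip\noindent{\bf Case $d\ge3$.} We give the standard argument. Let $U_j$ be the union of the cells of side $2^{-j}$ that meet a non-empty upper set $U$. As in Section~\ref{sec:p2}, we have $\mu_0(U_j\setminus U)\le d2^{-j}$, and $U_j$ takes at most $4^{2^{j(d-1)}}$ values. For every integer $J\ge1$,
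\[
(\hat\mu_n-\mu_0)(U)\le d2^{-J}+\sum_{j=1}^J(\mu_0-\hat\mu_n)(U_{j-1}\setminus U_j).
\]
The lower tail of $\hat\mu_n(V)$ is sub-Gaussian with variance proxy $\mu_0(V)/n$. So $D_n\lesssim2^{-J}+\sum_{j\le J}\sqrt{2^{j(d-2)}/n}$. Choosing $2^J\asymp n^{1/d}$ gives $D_n\lesssim n^{-1/d}$.

Conversely, let $k=\lceil n^{1/d}\rceil$ and $p=k^{-d}\le1/n$. Some layer of cells with a fixed index sum contains at least $k^{d-1}/d$ cells. Let $U$ consist of all higher layers, together with those cells $V$ of this layer for which $\hat\mu_n(V)>p$. Each cell of the layer contributes $\E(\hat\mu_n(V)-p)_+=\E(p-\hat\mu_n(V))_+\ge p(1-p)^n\ge p/4$. Hence $D_n\ge1/(4dk)$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:up} (Upper-Bounds)}

\begin{proof}[Proof of Lemma~\ref{lem:select} (Selection)]
Let $\Lambda(w)\doteq-\log\int e^{-R_w(h)}\pi(dh)$. Since $\pi$ is a probability distribution on $\Ha$, every distribution $\rho$ on $\Ha$ satisfies
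\begin{equation}\label{eq:sandwich}
R^*(w)\le\Lambda(w)\le\int R_w\,d\rho+\KL(\rho\|\pi).
\end{equation}
Fix $s$, and let $\hat h_s$ be the output of the algorithm for this value. Add a further independent pair $(X_n,W_n)$ with the same law as the others, and define
\[
F(s)\doteq\E\Lambda\Big(\sum_{i\le n}W_i\delta_{X_i}\Big).
\]

\noindent{\bf The derivative.} Let $w=\sum_{i<n}W_i\delta_{X_i}$ and $\psi(u)\doteq\Lambda(w+u\delta_{X_n})-\Lambda(w)$. The law of each weight is affine in $s$. By the product rule and symmetry,
\[
F'(s)=n\E\big[\psi(\tfrac14)-\tfrac13\psi(\tfrac12)\big].
\]
Condition on $w$ and $X_n$. Let $\ell=1-\hat h_s(X_n)\in[0,1]$, and let $\bar\ell$ be its mean over the final draw of the algorithm. Then $\psi(u)=u\bar\ell-\kappa(u)$, where $\kappa$ is the cumulant generating function of $\bar\ell-\ell$.

Now $\kappa''(u)$ and $-\kappa'''(u)$ are the second and third central moments of $\ell$ under an exponential tilt. Since $\ell\in[0,1]$, we have $|\kappa'''|\le\kappa''$. It follows that $\kappa''(t/2)\ge e^{-1/4}\kappa''(t/4)$ for $t\in[0,1]$. As $\kappa(0)=\kappa'(0)=0$, Taylor's formula gives
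\[
\kappa(\tfrac12)=\frac14\int_0^1(1-t)\,\kappa''(t/2)\,dt\ \ge\ 4e^{-1/4}\,\kappa(\tfrac14)\ \ge\ 3\kappa(\tfrac14).
\]
Therefore $\psi(\frac14)-\frac13\psi(\frac12)\ge\bar\ell/12$. Since $X_n$ is independent of $\hat h_s$, we obtain $F'(s)\ge\frac n{12}\E R_\mu(\hat h_s)$. Integrating over $s$,
\begin{equation}\label{eq:path}
\frac n{12}\E R_\mu(\hat h)\le F(1)-F(0).
\end{equation}

\noindent{\bf The endpoints.} At $s=1$ all weights equal $1/4$. Use the right side of \eqref{eq:sandwich} with the minimizer $\rho$ of \eqref{eq:gamma}. Since $\Exc\ge0$,
\[
F(1)\le\frac n4R^*(\mu)+\frac n4\int\Exc\,d\rho+\KL(\rho\|\pi)\le\frac n4R^*(\mu)+n\gamma_\mu(\pi).
\]
At $s=0$, a $\mathrm{Binomial}(n,1/3)$ number of points have weight $1/2$, and the rest have weight $0$. By the left side of \eqref{eq:sandwich} and the identity in \eqref{eq:sub},
\[
F(0)\ge\frac n6R^*(\mu)-\frac12\E[JB_J(\mu)].
\]
Substituting into \eqref{eq:path} gives the first inequality of the lemma. The second follows from Lemma~\ref{lem:reg}(b).
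\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guess} (Guessing the labels)]
{\bf One coordinate.} We claim that, for $a,b\in[0,1]$ and $u,v\in\R$,
\begin{equation}\label{eq:two}
\log\big(\tau(a)e^u+(1-\tau(b))e^v\big)\le\tfrac12\max\{u+2a,\,v+2b\}+\tfrac12\max\{u-2a,\,v-2b\}.
\end{equation}
Put $\Delta=a-b$ and $z=v-u$. The right side is at least $u+\max\{0,\,z,\,z/2+\Delta\}$. The left side is $u+g(z)$, where $g(z)=\log(\tau(a)+(1-\tau(b))e^z)$.

If $\Delta\le0$, then $\tau(a)+1-\tau(b)\le1$, so $g(z)\le\max\{0,z\}$. Let $\Delta>0$. Since $\tau(a)-\tau(b)=\Delta/2$ and $\tau\in[\frac14,\frac34]$, we have
\[
1-\tau(b)\le e^{2\Delta}(1-\tau(a))\qquad\text{and}\qquad\tau(a)\le e^{2\Delta}\tau(b).
\]
Hence $g(z)\le0$ for $z\le-2\Delta$, and $g(z)\le z$ for $z\ge2\Delta$. In between, the convexity of $g$ gives $g(z)\le z/2+\Delta$. This proves \eqref{eq:two}.

\medskip\noindent{\bf All coordinates.} Fix $S$, and let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. We claim that every bounded $f:\Ha\to\R$ satisfies
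\begin{equation}\label{eq:nml}
\log\sum_{y\in\{0,1\}^n}\sup_h\,p_h(y)e^{f(h)}\le\E_\epsilon\sup_h\Big\{f(h)+2\sum_{i\le n}\epsilon_ih(X_i)\Big\}.
\end{equation}
For $n=1$, apply \eqref{eq:two} with $(a,u)=(h(X_1),f(h))$ and $(b,v)=(h'(X_1),f(h'))$, and take the supremum over $h$ and $h'$.

For the induction step, write $p_h(y_n)$ for the probability of the last label, which lies in $[\frac14,\frac34]$. Apply the claim to the first $n-1$ coordinates, with $f(h)+\log p_h(y_n)$ in place of $f(h)$. The left side of \eqref{eq:nml} is then at most
\[
\log\sum_{y_n\in\{0,1\}}\exp\Big(\E_\epsilon\sup_h\Big\{f(h)+\log p_h(y_n)+2\sum_{i<n}\epsilon_ih(X_i)\Big\}\Big).
\]
The log-sum-exp function is convex, so moving $\E_\epsilon$ to the front can only increase this expression. The case $n=1$, applied for fixed $\epsilon_1,\dots,\epsilon_{n-1}$, now gives \eqref{eq:nml}.

\medskip\noindent{\bf The divergence.} Take $f(h)=-2\sum_i(1-h(X_i))$. The expression in braces in \eqref{eq:nml} becomes $2\sum_i\epsilon_i-4\sum_{i:\epsilon_i=1}(1-h(X_i))$. Averaging over $S$ and using \eqref{eq:sub},
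\[
\E\log Z_S\le-4\E R^*\Big(\sum_{i:\epsilon_i=1}\delta_{X_i}\Big)\le-2nR^*(\mu)+48\,nB_n .
\]
By the definition of $q_S$, we have $\KL(p_h\|q_S)\le\log Z_S+2\sum_i(1-h(X_i))$. Taking expectations proves the first statement.

\medskip\noindent{\bf The guessing rate.} Let $\mathcal A$ attain $T_n$ up to $\varepsilon$, and let $\pi_S$ be the output law of Algorithm~\ref{alg:guess}. Fix $\mu$ and $h\in\Ha$, and let $\rho_S$ be the law of $\mathcal A(S,y)$ for $y\sim p_h$. Then $\E\int\Exc\,d\rho_S\le\Exc(h)+T_n+\varepsilon$. By data processing, $\KL(\rho_S\|\pi_S)\le\KL(p_h\|q_S)$. So \eqref{eq:gamma} gives
\[
\E\gamma_\mu(\pi_S)\le3\,\Exc(h)+T_n+\varepsilon+48B_n .
\]
The left side does not depend on $h$. Take the infimum over $h$, then the supremum over $\mu$, and let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half} (Halving the sample)]
Let $\mathcal A$ be a learner on $2n$ points with worst-case expected excess risk $\varepsilon$. Let $\hat h$ be its output on $2n$ draws with replacement from $X_1,\dots,X_n$.

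For the analysis, let $\tilde h$ be its output on $2n$ draws with replacement from $X_1,\dots,X_{n+1}$, and let $A$ be the set of indices drawn. The guarantee of $\mathcal A$ for the alternative $\hat\mu_{n+1}$ gives
\[
\frac1{n+1}\E\sum_{i\le n+1}\big(1-\tilde h(X_i)\big)\le\E R^*(\hat\mu_{n+1})+\varepsilon\le R^*(\mu)+\varepsilon .
\]
Put $p\doteq\Prob(n+1\notin A)=(1+1/n)^{-2n}\ge e^{-2}$. By symmetry, the indices outside $A$ contribute exactly $p\E R_\mu(\hat h)$ to the left side. Since $\tilde h\in\Ha$, inequality \eqref{eq:sub} at sample size $n+1$ shows that the indices in $A$ contribute at least $(1-p)R^*(\mu)-12B_{n+1}$. Hence $p\E\Exc(\hat h)\le\varepsilon+12B_n$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:low} (Lower-Bounds)}

\begin{proof}[Proof of Lemma~\ref{lem:bayes} (Bayes risk)]
{\bf The posterior mean.} We have $\Prob(N_i=k)=\eta^k/(1+\eta)^{k+1}$ and $\E[E_i\mid N_i]=(1+N_i)/(1+\eta)$. By the marking theorem, the unobserved atoms form a Poisson process of intensity $m\mu/(1+\eta)$. Together with their weights, they are independent of $\mathcal D$. Define
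\[
U_i\doteq\frac{1+N_i}{1+\eta}-\frac{1+\eta}2\,\ind\{N_i=0\},\qquad\Xi'\doteq\frac m2\,\mu+\sum_{i\le K}U_i\,\delta_{x_i}.
\]
The smallest value of $U_i$ is $u_0=\frac{30}{31}-\frac{31}{60}>0$, taken when $N_i=0$. Given $\mathcal D$, the mass subtracted from the unobserved atoms has mean $\frac m2\mu$. So $\E[\Xi'\mid\mathcal D]=\bar\Xi$, and concavity gives
\begin{equation}\label{eq:jensen}
\E R^*(\bar\Xi)\ge\E R^*(\Xi').
\end{equation}

\noindent{\bf Comparing the weights.} Both $U_i$ and $E_i/2$ are positive with mean $1/2$. We check that
\begin{equation}\label{eq:call}
\E(U_i-t)_+\le\tfrac12e^{-2t}=\E(E_i/2-t)_+\qquad\text{for all }t\ge0 .
\end{equation}
For $t\le u_0$, the left side is $\frac12-t\le\frac12e^{-2t}$. For $t>u_0$, only the values $N_i\ge1$ contribute. Using $z_+\le e^{2z-1}/2$,
\[
\E(U_i-t)_+\le\sum_{k\ge1}\eta^k(1+k-t)_+\le\frac12e^{-2t}\cdot\frac{\eta e^3}{1-\eta e^2}.
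\]
The last factor is less than $0.9$, which proves \eqref{eq:call}.

Equal means and \eqref{eq:call} imply that $\E\phi(U_i)\ge\E\phi(E_i/2)$ for every concave $\phi$ \citep[Section~3.A]{shaked}. Given $K$ and the $x_i$, the weights are independent, and $R^*(\Xi')$ is concave in each of them. Replacing the weights one at a time, and then using concavity once more,
\[
\E R^*(\Xi')\ge\E R^*\Big(\frac m2\,\mu+\frac12\,\Xi\Big)\ge\frac m2R^*(\mu)+\frac12\E R^*(\Xi).
\]
With \eqref{eq:jensen}, this is the first inequality of the lemma. For the second, averaging over the $E_i$ gives $\E R^*(\Xi)\le\E R^*(\Pi_{m\mu})$, and Lemma~\ref{lem:reg}(c) applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower} (Optimism is a lower bound)]
Let $\mathcal A$ be a learner on $n$ points with worst-case expected excess risk $\varepsilon$. Fix $\mu$, use the construction of Section~\ref{sec:low} with $m=930n$, and put $N=\sum_iN_i$. We bound $\E[R^*(\bar\Xi)-R^*(\Xi)]$ from above on two events, both determined by $\mathcal D$.

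\medskip\noindent{\bf The event $N\ge n$.} List each $x_i$ exactly $N_i$ times, in a uniformly random order. Let $\hat h$ be the output of $\mathcal A$ on the first $n$ entries. Given $\Xi$ and $N$, these entries are i.i.d.\ from $\Xi/|\Xi|$. Also, $\hat h$ depends only on $\mathcal D$ and independent randomness. Therefore
\[
\E[R^*(\bar\Xi);N\ge n]\le\E[R_{\bar\Xi}(\hat h);N\ge n]=\E[R_\Xi(\hat h);N\ge n]\le\E[R^*(\Xi);N\ge n]+m\varepsilon .
\]

\noindent{\bf The event $N<n$.} Let $r(x)\doteq R^*(\delta_x)$. By the definition of $B_1$, every finite measure $w$ satisfies $w(r)\le R^*(w)\le w(r)+|w|B_1$. Since $\bar\Xi=\E[\Xi\mid\mathcal D]$,
\[
\E[R^*(\bar\Xi)-R^*(\Xi);N<n]\le B_1\E[\,|\Xi|;N<n]=\frac{B_1}\eta\E[N;N\le n].
\]
The equality holds because $N\sim\mathrm{Poisson}(\eta|\Xi|)$ given $\Xi$. Now $N$ is at least the number of observed atoms, which is Poisson with mean $m\eta/(1+\eta)=30n$. So $\Prob(N\le n)\le2^n\E2^{-N}\le2^ne^{-15n}$. By Lemma~\ref{lem:reg}(b), $B_1\le12nB_n$. The last display is thus at most
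\[
360\,n^2\,2^ne^{-15n}B_n\le360\,n\,(4e^{-15})^nB_n\le\frac{nB_n}{192}.
\]

\noindent{\bf Conclusion.} Adding the two bounds and applying Lemma~\ref{lem:bayes} gives
\[
\frac m4B_{2m}(\mu)\le m\varepsilon+\frac{nB_n}{192}.
\]
Take the supremum over $\mu$. By Lemma~\ref{lem:reg}(b), $\frac m4B_{2m}\ge nB_n/96$. Hence $\varepsilon\ge B_n/(192\cdot930)\ge B_n/(2\cdot10^5)$.
\end{proof}

\end{document}
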